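# SUPERPOLYNOMIAL CONVERGENCE OF THE METHOD OF MULTIPLIERS FOR CONVEX PROGRAMS, WITH RANDOM STEP LENGTHS DRAWN IN ADVANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of multipliers with a constant penalty parameter, modified so that the multiplier moves a prescribed distance along the constraint violation. The distances are independent random variables with explicit distributions. Nothing observed during the computation is used to choose them. Consider a convex program with a fixed number $m$ of constraints and a Lagrange multiplier within a known distance of the starting point. We show that, with high probability, the last iterate has accuracy $\varepsilon$ after a number of minimizations that is polynomial in $\log(1/\varepsilon)$. No second order condition or error bound is assumed. The result allows approximate minimization with a small relative tolerance, and it remains true when each minimization reports only one noisy bit. With exact minimization, a single infinite random sequence, independent of $m$ and of all problem data, almost surely makes the best iterate converge faster than every power of $1/k$. The degree of our polynomial is exponential in $m$, so the results are theoretical.

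## 1. Introduction.

The method of multipliers of Hestenes [13] and Powell [18] solves

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\ x\in X, \tag{1}$$

where $h:X\to R^m$, by means of the augmented Lagrangian and its dual functional

$$l(x,\lambda)=f(x)+\lambda'h(x)+\tfrac c2\|h(x)\|^2,\qquad g(\lambda)=\inf_{x\in X}l(x,\lambda). \tag{2}$$

Having found a minimizer $x_k$ of $l(\cdot,\lambda_k)$, one sets

$$\lambda_{k+1}=\lambda_k+\alpha_kh(x_k), \tag{3}$$

ordinarily with $\alpha_k=c$. Bertsekas [3] determined the linear rate of this iteration under second order sufficiency, and showed that a relative stopping test preserves it. He also asked how much could be gained by changing $\alpha_k$. He found that the gain can be substantial for convex problems, but that the best step depends on eigenvalues which are not available. He therefore proposed estimating it from successive iterates. Two questions arise from this analysis. Can a change of step give fast convergence when the second order conditions fail? And must the step be learned from the problem?

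For general convex programs the ordinary method has a sublinear worst-case rate [11], and linear convergence is known under error bounds [19]. Momentum gives a better power of $1/k$ [12]. So do the predetermined step sizes of Altschuler and Parrilo [1], whose exponent is optimal among deterministic predetermined schedules in unrestricted dimension [14], [22]. Random and adaptive step sizes improve the exponent again [23]–[25]; see [2] for separable functions. All these rates for general convex functions are polynomial.

Much faster rates are known under additional structure. Davis, Drusvyatskiy and Jiang [8] obtain local, nearly linear convergence under fourth-order growth by mixing short steps with Polyak steps; see also [6]. Kelner et al. [15] use a recursive schedule for sums of noninteracting strongly convex functions. Prescribed step *lengths* go back to Shor [21]. Geometrically decreasing lengths give linear convergence under an angle or sharpness condition to which the decrease is tuned [7], [9], [21]. Finally, cutting plane methods need no such structure when $m$ is fixed [4], [17], but they abandon (3) and compute their iterates from stored information.

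We consider the iteration

$$\lambda_{k+1}=\lambda_k+\delta_ku_k, \tag{4}$$

with $u_k=h(x_k)/\|h(x_k)\|$ in the basic case, and with lengths $\delta_k$ drawn at random before the computation begins. Suppose that the program is convex and has a Lagrange multiplier within distance $R$ of $\lambda_0$. For every sufficiently large integer $n$ we give a distribution of lengths, depending only on $m$, $n$ and $R$, such that

$$\|h(x_N)\|\le 47\cdot2^{-n/2}R/c,\qquad N=n^{5m(4^m-1)}, \tag{5}$$

with probability at least $1-e^{-n^2/4}$. Thus the rate is faster than every power of $1/N$, although the lengths are never adjusted and no earlier iterate is stored. To our knowledge, no schedule fixed in advance was known to have this property. The result applies to every smooth convex function that attains its minimum on $R^m$, and the directions need only be correct on average. Some dependence on $m$ is unavoidable [17].

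We describe the method in § 2 and establish the probabilistic estimates in § 3. The rate (5) is proved in § 4, and § 5 removes the need to know $m$, $n$ and $R$. In § 6 we compare the result with penalty methods and with predetermined step sizes in (3), which cannot achieve such a rate even for $m=1$.

## 2. The method of multipliers with prescribed step lengths.

Vectors are columns and a prime denotes transposition. Let $p(y)=\inf\{f(x):x\in X,\ h(x)=y\}$, and suppose that $f^*=p(0)$ is finite.

*Assumption* A. The function $p+\frac{c_0}2\|\cdot\|^2$ is convex for some $c_0\in[0,c)$, and $g(\lambda^*)=f^*$ for some $\lambda^*$.

A convex program with a Lagrange multiplier satisfies this with $c_0=0$ and any $c>0$. Inequality and conic constraints are included by placing slack variables in $X$. The choice $c_0>0$ admits some nonconvex problems.

The function $-g(-\lambda)$ is the conjugate of the proper, strongly convex function $p+\frac c2\|\cdot\|^2$. Hence $g$ is concave and has a Lipschitz gradient with constant $L=1/(c-c_0)$. Since $g\le f^*$, the point $\lambda^*$ maximizes $g$.

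We suppose that each minimization returns a point $x_k\in X$ with

$$l(x_k,\lambda_k)-g(\lambda_k)\le\frac{\eta^2}{2L}\|h(x_k)\|^2, \tag{6}$$

where $0\le\eta<1$. If $l(\cdot,\lambda_k)$ is differentiable and strongly convex on a Euclidean space $X$, then (6) follows from a gradient test of the type used in [3] and [16]. For every $\mu$,

$$l(x_k,\lambda_k)+(\mu-\lambda_k)'h(x_k)\ge g(\mu)\ge g(\lambda_k)+(\mu-\lambda_k)'\nabla g(\lambda_k)-\tfrac L2\|\mu-\lambda_k\|^2 .$$

Taking $\mu=\lambda_k+[\nabla g(\lambda_k)-h(x_k)]/L$ gives

$$\|h(x_k)-\nabla g(\lambda_k)\|\le\eta\|h(x_k)\|. \tag{7}$$

Write $h=h(x_k)$, and set $u_k=0$ if $h=0$. Otherwise any of the following directions may be used in (4).

(U1) Take $u_k=h/\|h\|$.

(U2) Choose coordinate $i$ with probability $|h_i|/\|h\|_1$, and take the $i$th coordinate vector multiplied by the sign of $h_i$.

(U3) Choose $\zeta$ uniformly on the unit sphere and take $u_k=\operatorname{sign}(\zeta'h)\zeta$. The sign may be reversed, independently, with a fixed probability of at most $1/4$.

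The last choice, familiar from optimization by comparisons [20], uses one noisy bit per minimization. In each case the conditional mean of $u_k$ is $\kappa_kh/\|h\|$ with $1/(2m)\le\kappa_k\le1$. For (U3) this follows from symmetry and $E|\zeta_1|\ge E\zeta_1^2=1/m$.

We now define the lengths. For an integer $n\ge2$ let

$$N_0=1,\qquad r_j=n^{15m-1}N_{j-1}^3,\qquad N_j=nr_jN_{j-1}\quad(1\le j\le m).$$

Then $N=N_m=n^{5m(4^m-1)}$. Call $(m,n)$ *admissible* if $N\le2^n$. For fixed $m$ this holds for all large $n$. It implies $n\ge15m\log_2n$, and hence $n\ge100$ and $n\ge90m$. We consider only admissible pairs.

Define periodic sequences by $\omega_0(k)=1$ and

$$\omega_j(k)=\frac{2^{-i_j(k)}}{2\sqrt{r_j}},\qquad i_j(k)=\lfloor nk/N_j\rfloor \bmod n\quad(1\le j\le m).$$

Let $J_0,J_1,\ldots$ be independent. Each takes the value $j\in\{1,\ldots,m\}$ with probability $p_j=1/(4N_{j-1})$, and the value $0$ otherwise. The lengths are

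$$\delta_k=\frac R{n^3}\prod_{j=J_k}^m\omega_j(k),\qquad 0\le k<N. \tag{8}$$

The idea behind (8) is as follows. A geometrically decreasing run of lengths locates the floor of a narrow valley, where the gradient briefly points along the valley. We do not know when this happens, but longer steps taken at random times catch a definite fraction of these moments. Each level $j$ deals with one more dimension.

Let $\mathcal F_k$ be the history up to the choice of $x_k$, excluding $u_k$ and $J_k$. The analysis uses only the following property of the directions.

*Assumption* B. We have $\|u_k\|\le1$, and $J_k$ is independent of $\mathcal F_k$ and $u_k$ jointly. Moreover,

$$u_k=w_k+d_k+\xi_k,\qquad E[\xi_k\mid\mathcal F_k]=0,\qquad \|d_k\|\le1/N,$$

where $w_k$ and $d_k$ are $\mathcal F_k$-measurable, $w_k=\beta_k\nabla g(\lambda_k)$ with $\beta_k>0$, and $1/n\le\|w_k\|\le1$ unless $\nabla g(\lambda_k)=0$.

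This holds for (U1)–(U3) if $\eta\le1/(2N)$ and the minimization procedure does not consult the lengths still to be used. Indeed, by (7), $h(x_k)$ and $\nabla g(\lambda_k)$ vanish together, and otherwise their unit vectors differ by at most $2\eta$.

## 3. Estimates for the random iteration.

In this section and the next, $g$ may be any concave function on $R^m$ with an $L$-Lipschitz gradient and a maximizer $\lambda^*$ such that $\|\lambda_0-\lambda^*\|\le R$. The iteration is (4), (8), under Assumption B.

A *$j$-block* is a set of $N_j$ consecutive indices in $\{0,\ldots,N-1\}$ that begins at a multiple of $N_j$. Its *size* is $Rn^{-3}\prod_{i>j}\omega_i(k)$, which is the same for all its indices $k$.

For $j\ge1$, a $j$-block consists of $n$ *$j$-phases*, on which $i_j(k)=0,\ldots,n-1$ respectively. The size of phase $i$ is $2^{-i}$ times the size of the block. A $j$-phase of size $s$ consists of $r_j$ blocks of level $j-1$, each of size

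$$\sigma=s/(2\sqrt{r_j}). \tag{9}$$

Within this phase, every step with $J_k=j$ has $\delta_k=\sigma$.

A *$j$-tail* is a $j$-phase together with all later phases of the same block. Its size is that of its first phase. In particular, a $j$-block with $j\ge1$ is a $j$-tail. A block or tail of level $j$ is *clean* if $J_k\le j$ throughout it. The *iterates* of an index interval $\{a,\ldots,b-1\}$ are $\lambda_a,\ldots,\lambda_b$.

Put

$$A_j=4n^{2(m-j)+3},\qquad H=n^{2m+2},\qquad \theta_j=\frac1{2n\sqrt{N_j}} .$$

For $1\le j\le m$ the definitions give

$$4n^3\le A_j\le H,\qquad \sqrt{r_j}\ge n^3HN_{j-1}^{3/2},\qquad 1/N\le\theta_j\le\theta_{j-1}/2. \tag{10}$$

The *radius* of a block, phase or tail of level $j$ is $A_j$ times its size. The whole run has radius $4R$. If a $j$-phase has radius $\rho$, its $(j-1)$-blocks have radius

$$A_{j-1}\sigma=\frac{n^2\rho}{2\sqrt{r_j}}\le n^{-4}\theta_{j-1}\rho. \tag{11}$$

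In particular, no radius exceeds $4R$.

Call $(s,\rho)$ a *scale* if $s$ is the size of a block or phase and $\rho/s$ is an integer between $4n^3$ and $N$. There are at most $(2m+1)n^m\le N$ sizes, and hence at most $N^2$ scales.

**LEMMA 1.** *With probability at least $1-e^{-n^2/4}$, both of the following statements hold.*

(a) *Let $P$ be any $j$-phase, with first index $a$ and radius $\rho$. Then*

$$\Big|\sum_{k\in P}(\mathbf 1_{\{J_k=j\}}-p_j)y_k\Big|\le H\sqrt{r_j} \tag{12}$$

*when $y_k$ is the constant $1$, any fixed coordinate of $w_k$, or $w_k'(\lambda_a-\lambda_k)/(3\rho)$ truncated to $[-1,1]$.*

(b) *Let $(s,\rho)$ be any scale, and let $\Pi$ be the projection onto the ball of radius $3\rho$ about the origin. Whenever $\sum_{t=a}^{b-1}\delta_t^2\le s^2$,*

$$\Big\|\sum_{t=a}^{b-1}\delta_t\xi_t\Big\|\le\sqrt m\,ns,\qquad \Big|\sum_{t=a}^{b-1}\delta_t\xi_t'\,\Pi(\lambda_t-\lambda_a)\Big|\le3ns\rho. \tag{13}$$

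*Proof.* In (a), $y_k$ is $\mathcal F_k$-measurable and $|y_k|\le1$. For $|\tau|\le1$,

$$E\big[e^{\tau(\mathbf 1_{\{J_k=j\}}-p_j)y_k}\mid\mathcal F_k\big]\le e^{p_j(e^{\tau y_k}-1-\tau y_k)}\le e^{p_j\tau^2}.$$

Since $p_j|P|=r_j/4$, the choice $\tau=\pm2H/\sqrt{r_j}$ shows that (12) fails with probability at most $2e^{-H^2}$. There are at most $N$ phases, with $m+2$ sequences for each.

For (b), fix the scale and $a$. Let $v_t$ be a fixed coordinate vector or $\Pi(\lambda_t-\lambda_a)/(3\rho)$. Conditionally on $\mathcal F_t$ and $J_t$, the variable $\xi_t'v_t$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma,

$$\exp\Big(\tau\sum_{t=a}^{b-1}\delta_t\xi_t'v_t-\frac{\tau^2}2\sum_{t=a}^{b-1}\delta_t^2\Big)$$

is a supermartingale in $b$. Apply the maximal inequality with $\tau=\pm n/s$. Except with probability $2e^{-n^2/2}$, we have $|\sum\delta_t\xi_t'v_t|\le ns$ for all $b$ such that $\sum\delta_t^2\le s^2$. These $m+1$ estimates imply (13).

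The total probability of failure is at most

$$2(m+2)Ne^{-H^2}+2(m+1)N^3e^{-n^2/2}\le4(m+2)2^{3n}e^{-n^2/2}\le e^{-n^2/4}.\qquad\text{Q.E.D.}$$

*From here to the end of the proof of Proposition 2 we work on the event of Lemma 1.* The remaining argument is deterministic, so the comparison points used below may depend on the entire run.

By (10) and (12), each $j$-phase contains between $r_j/8$ and $r_j/2$ indices with $J_k=j$. It follows that every block or tail $T$ of level $j$ and size $s$ satisfies

$$\sum_{k\in T,\ J_k\le j}\delta_k^2\le s^2. \tag{14}$$

This is immediate for $j=0$. By induction and (9), a $j$-phase of size $s$ contributes at most $(r_j+r_j/2)\sigma^2=3s^2/8$. Successive phases halve in size, so a tail contributes at most $s^2/2$.

For $z\in R^m$ define $q_k(z)=w_k'(z-\lambda_k)$. Concavity gives

$$q_k(z)\ge\beta_k[g(z)-g(\lambda_k)]. \tag{15}$$

The next lemma is a perturbed form of the usual distance estimate for subgradient methods [21].

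**LEMMA 2.** *Let $(s,\rho)$ be a scale, let $\sum_{t=a}^{b-1}\delta_t^2\le s^2$, and let $\|\lambda_a-z\|\le\rho$. Suppose that $\sum_{t=a}^{k-1}\delta_tq_t(z)\ge-\rho^2$ for $a\le k\le b$. Then, for $a\le k\le b$,*

$$\|\lambda_k-z\|^2+2\sum_{t=a}^{k-1}\delta_tq_t(z)\le\|\lambda_a-z\|^2+\frac{\rho^2}{100}. \tag{16}$$

*Proof.* We use induction on $k$. For $a\le t<k$, the induction hypothesis gives $\|\lambda_t-z\|\le2\rho$, and hence $\|\lambda_t-\lambda_a\|\le3\rho$. By (4), the left side of (16) exceeds $\|\lambda_a-z\|^2$ by

$$\sum\delta_t^2\|u_t\|^2+2\sum\delta_td_t'(\lambda_t-z)+2\sum\delta_t\xi_t'(\lambda_t-\lambda_a)+2\Big(\sum\delta_t\xi_t\Big)'(\lambda_a-z).$$

Since $\sum\delta_t\le\sqrt N s$, (13) bounds this by

$$s^2+4s\rho+6ns\rho+2\sqrt m\,ns\rho\le13n^{3/2}s\rho\le\rho^2/100.\qquad\text{Q.E.D.}$$

Apply the lemma to the whole run, with $z=\lambda^*$ and $\rho=4R$. We obtain

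$$\|\lambda_k-\lambda^*\|\le2R,\qquad \|\nabla g(\lambda_k)\|\le2LR\qquad(0\le k\le N). \tag{17}$$

## 4. Convergence rate.

Call an iterate *poor* if $g(\lambda^*)-g(\lambda_k)>2^{10-n}LR^2$. By concavity and (17), a poor iterate satisfies

$$\|\nabla g(\lambda_k)\|>2^{9-n}LR. \tag{18}$$

The *best* iterate of a tail is the one with the largest value of $g$, the latest being chosen in case of a tie. Comparing a trajectory with its own later, better points is a device from the theory of self-contracted curves; see [5].

For $1\le j\le m$, a *$j$-trap* is a $j$-tail $T$ with the following properties.

(T1) It is clean and all its iterates are poor.

(T2) For some subspace $V$ of dimension $j$, we have $\operatorname{dist}(w_k,V)\le\theta_j$ for all $k\in T$.

(T3) The distance from its first iterate to its best iterate is at most its radius.

We shall show that failure of the method produces an $m$-trap, and that every trap leads to one of lower level until a contradiction is reached.

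Let $T$ be a clean tail of radius $\rho$, and let $T^+$ be what remains after its first phase is removed. Two consequences of (14), (15) and Lemma 2 will be used repeatedly.

(F1) If $T$ satisfies (T3), all its iterates are within $2\rho$ of the best one and within $3\rho$ of the first one.

(F2) If an iterate $\lambda_k$ of $T$ is at least as good as all later iterates of $T$, these are all within $\rho/10$ of $\lambda_k$. If, in addition, $k$ lies in the first phase and $T^+$ is nonempty, then $T^+$ satisfies (T3), because its radius is $\rho/2$.

**LEMMA 3.** *A trap has at least two phases.*

*Proof.* Suppose that a $j$-trap $T=\{a,\ldots,b-1\}$, of size $s$ and radius $\rho$, is the last phase of its block. Then $\rho\le2^{3-n}R$. Let $v$ be the unit vector along $\nabla g(\lambda_a)$. By (F1) and (18),

$$\|\nabla g(\lambda_k)-\nabla g(\lambda_a)\|\le3L\rho\le\tfrac1{16}\|\nabla g(\lambda_a)\|\qquad(k\in T).$$

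The unit vector along $w_k$ is therefore within $1/8$ of $v$, and $v'(w_k+d_k)\ge1/(2n)$.

At least $r_j/8$ indices of $T$ have $\delta_k=s/(2\sqrt{r_j})$. By (13) and (10),

$$v'(\lambda_b-\lambda_a)\ge\frac{\sqrt{r_j}\,s}{32n}-\sqrt m\,ns\ge\frac{n^2\rho}{32}-\rho>3\rho .$$

This contradicts (F1). Q.E.D.

The next lemma says that a block which makes little progress toward a better point cannot travel far in any direction. We divide the path according to successive halvings of an error, in the spirit of the path length estimates of [10].

**LEMMA 4.** *Let $B$ be a clean $(j-1)$-block of size $\sigma$ in a $j$-phase of radius $\rho$, and suppose that all its iterates are poor. Let $z$ be within $2\rho$ of its first iterate, with $g(z)\ge g(\lambda_k)$ at all its iterates. If*

$$\sum_{k\in B}\delta_kq_k(z)\le2\rho^2/r_j, \tag{19}$$

*then all iterates of $B$ are within $A_{j-1}\sigma$ of the first.*

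*Proof.* Since $\rho=2A_j\sqrt{r_j}\,\sigma$, the right side of (19) equals $8A_j^2\sigma^2$. Put

$$e_k=g(z)-g(\lambda_k)\ge0,\qquad \bar e=2^{9-n}LR\sigma/N,$$

and let $k_0$ be the first index of $B$. By (17) and $A_j\sqrt{r_j}\le N\le2^n$,

$$e_{k_0}\le4LR\rho\le8LRN\sigma\le2^{3n-6}\bar e.$$

If $e_{k_\nu}>\bar e$ and some later iterate of $B$ has $e_k<e_{k_\nu}/2$, let $k_{\nu+1}$ be the first such index. Otherwise let $k_{\nu+1}$ be the index of the last iterate, and stop. This divides $B$ into at most $3n$ segments.

For $k_\nu\le t<k_{\nu+1}$, (15) gives

$$-q_t(\lambda_{k_\nu})\le\beta_t(e_{k_\nu}-e_t).$$

If $e_{k_\nu}>\bar e$, the right side is at most $\beta_te_t\le q_t(z)$. If $e_{k_\nu}\le\bar e$, it is at most $\sigma/N$, by (18) and $\|w_t\|\le1$. We have $\sum_{t\in B}\delta_t\le\sqrt N\sigma$. Thus, in either case, every partial sum of $\delta_tq_t(\lambda_{k_\nu})$ over the segment is at least $-8A_j^2\sigma^2$.

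Apply Lemma 2 to the segment, with comparison point $\lambda_{k_\nu}$ and scale $(\sigma,4A_j\sigma)$. The segment stays within $5A_j\sigma$ of $\lambda_{k_\nu}$. Adding over the segments gives the bound $15nA_j\sigma\le A_{j-1}\sigma$. Q.E.D.

**PROPOSITION 1.** *On the event of Lemma 1 there are no traps.*

*Proof.* Suppose otherwise. Choose a trap $T$ of the lowest possible level $j$ and, subject to this, with the fewest phases. Let $s$, $\rho$, $V$ and $z$ be its size, radius, subspace and best iterate. Write $P=\{a,\ldots,b-1\}$ for its first phase, $r=r_j$ and $q_k=q_k(z)$. By (15), $q_k\ge0$ on $T$.

*The first phase stays away from $z$.* By Lemma 3, $T^+$ is nonempty. It inherits (T1) and (T2), so by minimality it violates (T3). By (F2), the index of $z$ is not in $P$. Hence $z$ is also the best iterate of $T^+$, and $\|\lambda_b-z\|>\rho/2$. Lemma 2 now gives

$$\sum_{k\in P}\delta_kq_k\le\rho^2/2 \tag{20}$$

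and

$$\|\lambda_k-z\|^2\ge0.24\rho^2\qquad(k\in P). \tag{21}$$

For (21), either $\|\lambda_k-z\|>\rho$, or we may apply the lemma from $k$ to $b$.

*The longer steps control all the directions.* Keeping in (20) only the terms with $J_k=j$, and using (9), we find

$$\sum_{k\in P,\ J_k=j}q_k\le A_j\sqrt r\rho\le H\sqrt r\rho.$$

Write $q_k=w_k'(z-\lambda_a)+w_k'(\lambda_a-\lambda_k)$. We have $\|z-\lambda_a\|\le\rho$, and by (F1) the truncation in Lemma 1(a) is inactive. Therefore

$$\Big|\sum_{k\in P}(\mathbf 1_{\{J_k=j\}}-p_j)q_k\Big|\le(\sqrt m+3)H\sqrt r\rho .$$

Combining these estimates with (10) and $n^2\ge9000m$ yields

$$\sum_{k\in P}q_k\le20\sqrt m\,HN_{j-1}\sqrt r\rho\le\frac{40\sqrt m}{n^2}\,r\rho\theta_{j-1}\le\frac{r\rho\theta_{j-1}}{50}. \tag{22}$$

*Choice of a smaller block.* At least $r/2$ of the $(j-1)$-blocks in $P$ are clean. Divide (20) and (22) by their final right sides and add them. The total is at most $2$, so some clean block $B$ contributes at most $4/r$. For this block,

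$$\sum_{k\in B}\delta_kq_k\le2\rho^2/r,\qquad \sum_{k\in B}q_k\le0.08\rho\theta_{j-1}.$$

Let $y$ be its first iterate. By (F1) and Lemma 4, all its iterates are within $A_{j-1}\sigma$ of $y$. Using (11), we obtain

$$|w_k'(z-y)|\le q_k+\|\lambda_k-y\|\le0.1\rho\theta_{j-1}\qquad(k\in B). \tag{23}$$

*Reduction of the dimension.* Write $z-y=v+v^\perp$, with $v\in V$ and $v^\perp\perp V$. The vector $z-y$ is a sum of consecutive steps $\delta_k(w_k+d_k+\xi_k)$ of $T$. By (T2), (10), (13) and (14),

$$\|v^\perp\|\le2\theta_j\sqrt{N_j}\,s+\sqrt m\,ns\le\rho/10.$$

Together with (21), this gives $\|v\|\ge\rho/3$. Let $W$ be the orthogonal complement of $v$ in $V$. For $k\in B$, (T2) and (23) imply

$$\operatorname{dist}(w_k,W)\le\theta_j+\frac{|w_k'v|}{\|v\|}\le\theta_j+0.3\theta_{j-1}+0.3\theta_j\le\theta_{j-1}.$$

If $j\ge2$, the block $B$ is therefore a $(j-1)$-trap, contrary to the choice of $j$. If $j=1$, then $W=\{0\}$ and $\|w_k\|\le\theta_0=1/(2n)$. This contradicts Assumption B, since $\lambda_k$ is poor. Q.E.D.

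We can now prove the main result.

**PROPOSITION 2.** *Let $g$ be concave on $R^m$, with an $L$-Lipschitz gradient and a maximizer $\lambda^*$ such that $\|\lambda_0-\lambda^*\|\le R$. Let $(m,n)$ be admissible, and consider the iteration (4), (8) under Assumption B. With probability at least $1-e^{-n^2/4}$, all iterates are within $2R$ of $\lambda^*$ and*

$$\|\nabla g(\lambda_N)\|\le46\cdot2^{-n/2}LR,\qquad N=n^{5m(4^m-1)}.$$

*Proof.* The first assertion is (17). Every $m$-tail is clean and satisfies (T2) with $V=R^m$. By (17), the whole run satisfies (T3). It is not a trap, so some iterate is not poor. Let $\lambda_k$ be the last such iterate. It is better than all later ones.

If $k$ belonged to one of the first $n-1$ phases of level $m$, then by (F2) the tail beginning with the next phase would be a trap. Hence $k$ lies in the last phase, or $k=N$. The last phase has radius $2^{3-n}R$, so (F2) gives $\|\lambda_N-\lambda_k\|\le2^{-n}R$. Finally,

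$$\|\nabla g(\lambda_k)\|^2\le2L[g(\lambda^*)-g(\lambda_k)]\le2^{11-n}L^2R^2 .$$

The result follows from the Lipschitz continuity of $\nabla g$. Q.E.D.

**COROLLARY 2.1.** *Let problem (1) satisfy Assumption A, let $\|\lambda_0-\lambda^*\|\le R$, and let $(m,n)$ be admissible. Use the lengths (8) and any of (U1)–(U3). Suppose that the minimizations satisfy (6) with $\eta\le1/(2N)$ and do not consult unused lengths. Then, with probability at least $1-e^{-n^2/4}$,*

$$\|h(x_N)\|\le47\cdot2^{-n/2}LR,\qquad |f(x_N)-f^*|\le(\|\lambda^*\|+2R)\|h(x_N)\|+\tfrac c2\|h(x_N)\|^2 .$$

*Moreover, $(E\|h(x_N)\|^2)^{1/2}\le50\cdot2^{-n/2}LR$.*

*Proof.* Write $h=h(x_N)$. The first bound follows from Proposition 2 and (7). Since $l(x_N,\lambda^*)\ge f^*$, we have

$$f(x_N)\ge f^*-\|\lambda^*\|\|h\|-\tfrac c2\|h\|^2 .$$

From (6), $g\le f^*$ and $1/L\le c$, we have $f(x_N)\le f^*+\|\lambda_N\|\|h\|$. This proves the second bound.

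On every outcome $\delta_k\le R$, so $\|h\|\le2L(N+1)R\le2^{n+2}LR$. The exceptional event therefore contributes at most $2^{2n+4}e^{-n^2/4}L^2R^2\le2^{-n}L^2R^2$ to $E\|h\|^2$. Q.E.D.

For fixed $m$, a constraint violation of at most $\varepsilon$ is thus obtained with $O\big((\log(LR/\varepsilon))^{5m(4^m-1)}\big)$ minimizations as $\varepsilon\to0$. The relative tolerance $\eta$ need only decrease as a power of $1/\log(LR/\varepsilon)$.

## 5. A single sequence of step lengths.

List all admissible pairs $(m,n)$ in order of nondecreasing $N=N(m,n)$. For each pair draw an independent run of lengths (8), with $R=n$, and concatenate the runs. We call the result the *universal sequence*. Its distribution has no parameters.

**PROPOSITION 3.** *Let problem (1) have $m$ constraints and satisfy Assumption A. Suppose that the infima in (2) are attained and that the minimizations are exact. Use the universal sequence with any of (U1)–(U3) and any $\lambda_0$. Then almost surely $\lambda_k$ converges to a maximizer of $g$, and*

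$$\min_{t\le k}\|h(x_t)\|\le\exp\big(-k^{1/(10m4^m)}\big)\quad\text{for all sufficiently large }k. \tag{24}$$

*Proof.* Repeat the derivation of (14), replacing the number of indices with $J_k=j$ in a phase by its mean $r_j/4$. This shows that a run with parameter $n$ has $\sum E\delta_k^2\le n^{-4}$. At most $n$ admissible pairs have a given second component $n$. Hence $\sum_kE\delta_k^2<\infty$.

The conditional mean of $u_k$ is a nonnegative multiple of $\nabla g(\lambda_k)$. For each maximizer $\bar\lambda$ it follows that

$$E[\|\lambda_{k+1}-\bar\lambda\|^2\mid\mathcal F_k]\le\|\lambda_k-\bar\lambda\|^2+E\delta_k^2 .$$

By the supermartingale convergence theorem, $\|\lambda_k-\bar\lambda\|$ converges almost surely. Using a countable dense set of maximizers, we may assume this for all maximizers at once. In particular, $\{\lambda_k\}$ is bounded.

Now consider the runs whose first parameter is the true dimension $m$. Almost surely, run $(m,n)$ starts within distance $n$ of $\lambda^*$ for all large $n$. The probability that it does so and yet violates the conclusion of Proposition 2 is at most $e^{-n^2/4}$. By the Borel–Cantelli lemma, these runs end with

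$$\|h\|=\|\nabla g\|\le46Ln2^{-n/2} \tag{25}$$

for all large $n$. Some limit point of $\{\lambda_k\}$ is therefore a maximizer, and the whole sequence converges to it.

Both components of a pair preceding $(m,n)$ are at most $N(m,n)^{1/15}$. Run $(m,n)$ thus ends by iteration $N(m,n)^2$. For large $k$, take $n=\lfloor k^{1/(10m(4^m-1))}\rfloor$ in (25) to obtain (24). Q.E.D.

**COROLLARY 3.1.** *Consider any countable family of problems, penalty parameters and starting points satisfying the hypotheses of Proposition 3. There is one deterministic sequence of lengths for which the conclusions of that proposition hold, with (U1), for the whole family.*

*Proof.* With (U1) and exact minimization, the lengths determine the multipliers. A countable intersection of events of probability one is nonempty. Q.E.D.

For example, the family may consist of all semidefinite programs with rational data, rational $c$ and rational $\lambda_0$ that meet these hypotheses.

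## 6. Comparison with penalty methods and with prescribed step sizes.

For $\kappa\ge0$ consider the scalar problem

$$\text{minimize } \tfrac\kappa2x^2-Rx\quad\text{subject to}\quad x=0, \tag{26}$$

whose multiplier is $\lambda^*=R$. When $\kappa=0$, the quadratic penalty method with parameter $C$ leaves a violation of $R/C$. To guarantee (5), it therefore needs $C\ge2^{n/2}c/47$. Our method gives this guarantee with the original parameter $c$.

The same problems show why we prescribe lengths rather than step sizes. The argument is the classical one based on polynomials.

**PROPOSITION 4.** *Let $\alpha_0,\ldots,\alpha_{N-1}$ be real random variables whose joint distribution may depend on $c$, $R$ and $N$, but not on $\kappa$. For some $\kappa\ge0$, iteration (3), applied to (26) with $\lambda_0=0$ and exact minimization, satisfies*

$$\big(E|h(x_N)|^2\big)^{1/2}\ge\frac R{6c(N+1)^2}.$$

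*Proof.* With $t=c/(\kappa+c)\in(0,1]$ we have $h(x_N)=(R/c)Q(t)$, where

$$Q(t)=t\prod_{k<N}(1-\alpha_kt/c).$$

We may assume that $\Phi(t)=EQ(t)^2$ is finite on $(0,1]$. By interpolation, the coefficients of $Q$ are then square integrable. Thus $\Phi$ is a polynomial of degree at most $2N+2$, with $\Phi(0)=0$ and second derivative $2$ at the origin. Applying Markov's inequality for polynomials twice gives

$$2\le64(N+1)^4\max_{[0,1]}\Phi .$$

The maximum is attained at some $t>0$, which determines the required $\kappa$. Q.E.D.

## 7. Conclusions.

For convex programs with a Lagrange multiplier and a fixed number of constraints, the method of multipliers can be made to converge faster than every polynomial rate without increasing the penalty and without second order conditions. The step lengths need not be learned. They can be drawn in advance, and the directions need only be correct on average.

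The schedule is not a practical one. Its smallest admissible run has $10^{30}$ steps, we have made no effort to optimize the exponent $5m(4^m-1)$, and we report no numerical experiments. The bounds count augmented Lagrangian minimizations, not the work within them. We leave open whether lengths drawn in advance can achieve an exponent polynomial in $m$. We also leave open whether one deterministic sequence gives a superpolynomial rate on all problems satisfying Assumption A.
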